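# NO-GAP SECOND ORDER CONDITIONS FOR STATE CONSTRAINED ONE-DIMENSIONAL WAVE EQUATIONS WITH NONDEGENERATE CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of a semilinear wave equation on a circle under a pointwise state constraint. The control is distributed, possibly localized, unconstrained, and has a quadratic cost. We assume a Slater condition and a geometric condition on characteristics, both automatic when the control acts on the contact set. We prove that extremal controls are Lipschitz and that multipliers have bounded marginals along both families of characteristics. This gives a meaning to an explicit curvature integral for every variation of finite energy. Positivity on the critical cone of the second variation, corrected by this integral, implies a strong local minimum with quadratic growth. The converse holds under a local nondegeneracy condition, which allows irregular contact sets and nonunique multipliers. An example with smooth data shows that this condition cannot be omitted.

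**Keywords.** semilinear wave equation, pointwise state constraint, optimal control, no-gap second order conditions, envelope-like effect

## 1. Introduction

Bounds on the displacement of a string, or on the phase in a Josephson junction, lead to control problems for hyperbolic equations with pointwise state constraints. The stability analysis of such problems starts from quadratic growth of the cost. It is therefore desirable to have one second order expression whose sign decides whether this growth holds.

Frankowska, Marchini and Mazzola [9] derived second order necessary conditions for state constrained evolution systems, hyperbolic ones included, and named sufficient conditions as the next step. For pointwise constraints, [9, Theorem 5.1] tests only variations that keep a sign in a whole neighborhood of the contact set. The sufficient conditions of the sequel [10] concern control and end point constraints. In the present paper we close the gap for wave equations in one space dimension, under a nondegeneracy condition on the contact.

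More precisely, let $\mathbb T=\mathbb R/L\mathbb Z$, $Q=[0,T]\times\mathbb T$ and $\Box=\partial_{tt}-\partial_{xx}$. For $u\in L^2(Q)$, let $y_u$ solve

$$\Box y+f(t,x,y)=b(t,x)u,\qquad y(0)=y_0,\quad y_t(0)=y_1. \tag{1.1}$$

We consider the problem

$$\text{minimize }\ J(u)=\int_Q\Big(\ell(t,x,y_u)+\frac12u^2\Big)\quad\text{subject to }\ y_u\ge\psi\ \text{ in }Q. \tag{1.2}$$

Let $\bar y$ be an extremal state, $g=\bar y-\psi$, $\mu$ a multiplier and $z$ a critical variation of the state. Apart from a contribution at $t=T$, the term to be added to the Hessian of the Lagrangian is

$$\int\frac{z_t^2+z_x^2}{g_{tt}+g_{xx}}\,d\mu . \tag{1.3}$$

A priori this expression is meaningless: $\mu$ may be singular, $z$ has only finite energy, and the equation has no smoothing effect. Theorem 3.1 shows that (1.3) is well defined. Theorem 3.3 shows that it yields a sufficient condition for any contact set, and a necessary one for nondegenerate contact. Both theorems assume the qualification (CQ) of section 2.

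Let us compare these results with earlier work. The need for an additional term is Kawasaki's envelope-like effect [13]. Our integrand is the one known in semi-infinite programming, where it is obtained for smooth constraint functions, smooth variations and a regular contact set, see [4, Section 5.4]. For ordinary differential equations, Bonnans and Hermant [3] give no-gap conditions when there are finitely many junction points. Finitely many arcs are also assumed in [2], for parabolic equations with integral state constraints. Christof and Wachsmuth [7] give abstract no-gap conditions in terms of a curvature functional, which has to be identified in each problem. We follow their scheme of a lower estimate matched by a recovery sequence.

For pointwise constraints in elliptic and parabolic problems, the sufficient conditions of [5, 6] use the Hessian of the Lagrangian alone. For wave equations, first order conditions under state constraints appear in [12, 18], and second order conditions without state constraints in [8, 14]. We know of no earlier no-gap result for a hyperbolic equation with pointwise state constraints.

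The main new step is the construction of admissible perturbations. Relative to their value, and after a second order correction, we confine the violations of the constraint to a small set of characteristics. We then repair them by nonnegative travelling waves, which are cheap because the multipliers have bounded marginals. The argument is specific to one space dimension and does not cover Dirichlet conditions or control constraints.

Section 2 collects notation, assumptions and tools. Section 3 contains the main results and their proofs. Section 4 gives two applications, and section 5 a counterexample with degenerate contact. Four technical lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1. Notation.

- Points are written $q=(t,x)$ and vectors $V=(V_0,V_1)$. The symbols $\nabla$ and $D^2$ refer to both variables. Functions and measures are lifted periodically when convenient.
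- $\|\cdot\|$ is the $L^2$ norm, $\|\cdot\|_p$ the $L^p$ norm, and $|E|$ the Lebesgue measure of $E$.
- $\xi_\pm(q)=x\pm t$ and $D_\pm=\partial_t\pm\partial_x$. For $G\subset\mathbb T$, we set $Q_G=\{q\in\mathbb R\times\mathbb T:\xi_+(q),\xi_-(q)\in G\}$.
- The *marginals* of a measure $\mu\geq0$ on $Q$ are its images $\mu_\pm$ under $\xi_\pm$. They are called *bounded* if they have densities in $L^\infty(\mathbb T)$.
- $\mathcal H=\{z\in H^1(Q):\Box z\in L^2(Q)\}$, with its Hilbert norm. We extend its elements to $\mathbb R\times\mathbb T$ as free waves multiplied by a fixed cutoff in time.
- $\mathcal EF(t,x)=\frac12\int_0^t\int_{x-t+s}^{x+t-s}F(s,x')\,dx'ds$ is d'Alembert's operator. Its adjoint is $\mathcal E^*\mu(s,x)=\frac12\mu\{(t',x'):|x'-x|<t'-s\}$.

Both $\mathcal E$ and $\mathcal E^*$ map bounded functions to Lipschitz ones, and $\mathcal E$ maps Lipschitz functions into $C^{1,1}(Q)$.

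### 2.2. Assumptions.

The data satisfy the following conditions (H):

(i) $f,\ell\in C^2(Q\times\mathbb R)$ and $f_y$ is bounded;

(ii) $b\in C^1(Q)$ and $\psi\in C^3(Q)$;

(iii) $y_0\in C^{1,1}(\mathbb T)$, $y_1$ is Lipschitz, and $y_0>\psi(0,\cdot)$.

By d'Alembert's formula and Gronwall's lemma, $u\mapsto y_u$ is Lipschitz from $L^2(Q)$ to $\mathcal H\subset C(Q)$. A control is *admissible* if $y_u\ge\psi$. Fix an admissible $\bar u$, with state $\bar y$, and set

$$g=\bar y-\psi,\qquad Z=\{g=0\}.$$

The *contact set* $Z$ is compact and does not meet $\{t=0\}$. We suppose that it is nonempty. Derivatives of $f$ and $\ell$ are evaluated along $\bar y$.

Let $SF$ solve $\Box z+f_yz=F$ with zero initial data, and put $z_v=S(bv)$. The operator $S$ is bounded from $L^2$ to $\mathcal H$ and from $L^1$ to $C(Q)$. Taylor's formula gives, in $\mathcal H$,

$$y_{\bar u+v}=\bar y+z_v-\tfrac12S(f_{yy}z_v^2)+o(\|v\|^2). \tag{2.1}$$

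For a measure $\mu$, define the adjoint state $p_\mu\in L^\infty(Q)$ by

$$\int_Qp_\mu F=\int_Q\ell_y\,SF-\int SF\,d\mu,\qquad\forall\,F\in L^1(Q). \tag{2.2}$$

The set $\Lambda$ of *multipliers* consists of the finite measures $\mu\ge0$ on $Z$ such that $\bar u+bp_\mu=0$. Equivalently, $J'(\bar u)v=\int z_v\,d\mu$ for all $v$. We call $\bar u$ *extremal* if $\Lambda\ne\emptyset$.

Put $\theta_\pm(t,x)=\int_0^tb^2(s,x\pm(t-s))\,ds$. The qualification condition (CQ) has two parts:

(CQ1) $z_v>0$ on $Z$ for some $v\in L^2(Q)$;

(CQ2) $\theta_+>0$ and $\theta_->0$ on $Z$.

*Remark 2.1.* Condition (CQ2) says that both backward characteristics from each contact point meet the control region, in the spirit of [1]. Both conditions hold if $b\ne0$ on $Z$. For (CQ1), take as $z_v$ a cutoff supported in $\{b\neq0,\ t>0\}$.

We use two standard consequences of (CQ1), see [4, Sections 2.5 and 3.1]. First, $\Lambda$ is weakly-star compact, and it is nonempty at a local minimizer. Second, if $\Lambda\neq\emptyset$, then

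$$\inf\{J'(\bar u)w:\ z_w\ge\phi\text{ on }Z\}=\max_{\mu\in\Lambda}\int\phi\,d\mu,\qquad\forall\,\phi\in C(Z). \tag{2.3}$$

### 2.3. Waves of finite energy.

The following lemmas are proved in the appendix.

**Lemma 2.2.** *Let $z\in\mathcal H$.*

(i) *There is $k\ge0$ in $L^2(\mathbb T)$, with $\|k\|\le C\|z\|_{\mathcal H}$, such that*
$$|z(q')-z(q)|\le\sum_\pm\Big|\int_{\xi_\pm(q)}^{\xi_\pm(q')}k\Big|,\qquad\forall\,q,q'\in\mathbb R^2.$$
*In particular, $\mathcal H$ embeds compactly in $C(Q)$.*

(ii) *There are compact sets $G\subset\mathbb T$, with $|\mathbb T\setminus G|$ arbitrarily small, such that $\nabla z$ exists and is continuous on $Q_G$, and $z(q+V)=z(q)+\nabla z(q)\cdot V+o(|V|)$ uniformly in $q\in Q_G$.*

Thus $z$ is differentiable $\mu$-almost everywhere whenever $\mu$ has bounded marginals. This is a form of hidden regularity, compare [15].

**Lemma 2.3.** *Let $\mu$ have bounded marginals, $V\in\mathbb R^2$, $h_n\to0^+$ and $z_n\rightharpoonup z$ in $\mathcal H$. Then*
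$$\int\frac{z_n(q+h_nV)-z_n(q)}{h_n}\,d\mu\to\int\nabla z\cdot V\,d\mu .$$

**Lemma 2.4.** *For $0\le k\in L^2(\mathbb T)$ and $\lambda>0$, there is $0\le\alpha\in H^1(\mathbb T)$ such that*
$$\|\alpha\|_1\le\lambda\|k\|^2,\qquad\|\alpha'\|\le C\|k\|,\qquad\int_{\xi-r}^{\xi+r}k\le\alpha(\xi)+\frac{r^2}\lambda\quad\forall\,\xi,\ \forall\,r\ge0,$$
*with $C$ independent of $k$ and $\lambda$.*

**Lemma 2.5.** *For $\alpha\in H^1(\mathbb T)$, the control $r=2b\,(\alpha'(\xi_+)-\alpha'(\xi_-))$ satisfies*
$$\|r\|\le C\|\alpha'\|,\qquad\|z_r-\theta_+\alpha(\xi_+)-\theta_-\alpha(\xi_-)\|_\infty\le C\|\alpha\|_1 .$$

## 3. Main results

**Theorem 3.1.** *Assume (H), (CQ) and $\Lambda\ne\emptyset$. Then the marginals of $\mu$ are bounded, uniformly in $\mu\in\Lambda$. Moreover, $\bar u$ and $\Box g$ are Lipschitz, $g\in C^{1,1}(Q)$, and $g_t,g_x\in\mathcal H$.*

Consequently, for $z\in\mathcal H$ and $\mu\in\Lambda$, both $\nabla z$ and $D^2g$ exist $\mu$-a.e. For $q\in Z$, set

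$$\mathcal V(q)=\begin{cases}\mathbb R^2&\text{if }t<T,\\ \{V:V_0\le0,\ g_t(q)V_0=0\}&\text{if }t=T,\end{cases}$$

and, wherever the derivatives exist,

$$\kappa_z(q)=\sup_{V\in\mathcal V(q)}\big(-2\nabla z(q)\cdot V-D^2g(q)(V,V)\big)\in[0,+\infty].$$

The *critical cone* and the *second variation* are

$$\mathcal C=\{v\in L^2(Q):z_v\ge0\text{ on }Z,\ J'(\bar u)v=0\},$$

$$\mathcal J(v)=\sup_{\mu\in\Lambda}\Big(\Omega(v,\mu)+\int\kappa_{z_v}\,d\mu\Big),\qquad\Omega(v,\mu)=\int_Q\big(v^2+(\ell_{yy}-p_\mu f_{yy})z_v^2\big).$$

**Definition 3.2.** The contact is *nondegenerate* if every $q=(t,x)\in Z$ satisfies at least one of the following conditions.

(N1) $g\ge c\operatorname{dist}(\cdot,Z)^2$ near $q$, for some $c>0$.

(N2) $b(q)\ne0$. If $t<T$, then $\Box g(q)\ne0$. If $t=T$, then $\Box g(q)>0$ or $g_t(q)\ne0$.

(N3) $b(q)\ne0$, $t<T$, and there are a neighborhood $B$ of $q$, a vector $V$ and $\mu\in\Lambda$ such that $Z\cap B\subset\operatorname{supp}\mu$ and $(Z\cap B)+sV\subset\operatorname{int}Z$ for all small $s>0$.

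**Theorem 3.3.** *Assume (H) and (CQ), and consider the inequality*
$$J(u)\ge J(\bar u)+\frac\gamma2\|u-\bar u\|^2. \tag{3.1}$$

(a) *If $\Lambda\ne\emptyset$ and $\mathcal J>0$ on $\mathcal C\setminus\{0\}$, then there are $\gamma,\varepsilon>0$ such that (3.1) holds for all admissible $u$ with $\|y_u-\bar y\|_\infty\le\varepsilon$.*

(b) *Let $\gamma\ge0$, and suppose that (3.1) holds for all admissible $u$ in an $L^2$ neighborhood of $\bar u$. Then $\Lambda\ne\emptyset$. If the contact is nondegenerate, then $\mathcal J(v)\ge\gamma\|v\|^2$ for all $v\in\mathcal C$.*

*Hence an extremal with nondegenerate contact is a strong local minimizer with quadratic growth, in the sense of* (a), *if and only if $\mathcal J>0$ on $\mathcal C\setminus\{0\}$.*

*Remark 3.4.* On $Z$ we have $\Box g=b\bar u-\Box\psi-f(\cdot,\psi)$. So for $t<T$, (N2) asks that the applied force differ from the one that would hold the string on the obstacle. Condition (N3) covers solid contact regions with continuous boundary. Conditions (N1) and (N2) require neither strict complementarity nor finitely many components of $Z$.

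*Remark 3.5.* Let $v\in\mathcal C$, $z=z_v$ and $\mu\in\Lambda$. Since $\mu$ has no atoms, its support has no isolated points. On the part of the support where $t<T$, both $z$ and $\nabla g$ vanish. So at $\mu$-a.e. such point there is a unit vector $e$ with $\nabla z\cdot e=0$ and $D^2g\,e=0$. Therefore

$$\kappa_z=\frac{z_t^2+z_x^2}{g_{tt}+g_{xx}},\qquad\text{and}\qquad\kappa_z=\frac{z_t^2-z_x^2}{\Box g}\ \text{ where }\Box g\ne0,$$

with the conventions $0/0=0$ and $a/0=+\infty$ for $a>0$. On $\{t=T\}$, the same argument with $e=(0,1)$ gives $\kappa_z=(z_t)_+^2/g_{tt}$ where $g_t=0$, and $\kappa_z=0$ elsewhere.

We first prove Theorem 3.1. The lower estimate of Proposition 3.6 then gives part (a) of Theorem 3.3. Part (b) follows from the matching upper estimate of Proposition 3.10, which rests on Lemmas 3.8 and 3.9. From subsection 3.2 on, we assume (H), (CQ) and $\Lambda\ne\emptyset$.

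### 3.1. Regularity of extremals.

As for the biharmonic obstacle problem [11], a one-sided bound from the equation is played against the sign of second differences at contact points.

*Proof of Theorem 3.1.* Fix $\mu\in\Lambda$. The constants below are uniform in $\mu$, because $\Lambda$ is bounded. Since $\bar u=-bp_\mu$ is bounded, $\bar y$ is Lipschitz. By (2.2),
$$p_\mu=\mathcal E^*(\ell_y-f_yp_\mu)-\mathcal E^*\mu,$$
and the first term is Lipschitz. Hence $g-\mathcal EF\in C^{1,1}(Q)$, where $F=b^2\mathcal E^*\mu$.

Let $\mu^s_\pm$ be the marginals of the restriction of $\mu$ to $\{t>s\}$. We write translates of measures as if they were functions. In the sense of distributions in $x$,

$$\partial_x\mathcal E^*\mu(s,x)=\tfrac12\big(\mu_-^s(x-s)-\mu_+^s(x+s)\big),$$

$$\partial_{xx}\mathcal EF(t,x)=\frac12\int_0^t\big(F_x(s,x+t-s)-F_x(s,x-t+s)\big)\,ds .$$

Therefore, for each $t\in(0,T]$ and up to a bounded function,

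$$g_{xx}(t,x)=\frac14\sum_\pm\int_0^tb^2(s,x\pm(t-s))\Big(\mu_\mp^s\big(x\pm(t-2s)\big)-\mu^s_\pm(x\pm t)\Big)ds. \tag{3.2}$$

The positive terms are bounded. Indeed $\mu_\mp^s\le\mu_\mp$, and an integral of translates of a finite measure has a bounded density.

By Fubini's theorem, the negative term with sign $\pm$, as a measure in $\xi=x\pm t$, is $-\frac14$ times the image under $\xi_\pm$ of the measure
$$\min\big\{\theta_\pm(t,\xi_\pm(q')\mp t),\ \theta_\pm(q')\big\}\,\mu(dq').$$
By (CQ2) there are thus $c,C,r_0>0$ such that, whenever $(t,x_0)\in Z$,
$$g_{xx}(t,x)\le C-c\,\mu_\pm(x\pm t)\qquad\text{for }|x-x_0|<2r_0 .$$
Test this inequality with $(2r-|x-x_0|)_+$, where $r<r_0$. Since $g(t,x_0)=0$,
$$0\le g(t,x_0+2r)+g(t,x_0-2r)\le4Cr^2-c\,r\,\mu_\pm\big([x_0\pm t-r,\ x_0\pm t+r]\big).$$
As $\mu_\pm$ is carried by $\xi_\pm(Z)$, every interval of length $r<r_0$ has $\mu_\pm$-measure at most $4Cr/c$. So the marginals are bounded.

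The forward cones of two points at distance $r$ differ within two characteristic strips of width $O(r)$. Hence $\mathcal E^*\mu$ is Lipschitz for $t<T$, and it extends to a Lipschitz function on $Q$. It follows that $\bar u$ and $\Box g$ are Lipschitz and that $g\in C^{1,1}(Q)$. Finally $\Box\nabla g\in L^\infty$, so $g_t,g_x\in\mathcal H$. $\square$

### 3.2. The sufficient condition.

Write $\Delta_h(v)=2h^{-2}\big(J(\bar u+hv)-J(\bar u)\big)$.

**Proposition 3.6.** *Let $h_n\to0^+$ and $v_n\rightharpoonup v$ in $L^2(Q)$. Suppose that $\bar u+h_nv_n$ is admissible and that $\Delta_{h_n}(v_n)$ is bounded above. Then $v\in\mathcal C$ and*
$$\liminf_{n\to\infty}\big(\Delta_{h_n}(v_n)-\|v_n-v\|^2\big)\ge\mathcal J(v).$$

*Proof.* Fix $\mu\in\Lambda$. Given a control $u$, let $R_f$ and $R_\ell$ be the remainders in the first order Taylor expansions of $f(\cdot,y_u)$ and $\ell(\cdot,y_u)$ about $\bar y$. Then $y_u-\bar y=S(b(u-\bar u)-R_f)$, and (2.2) gives

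$$J(u)-J(\bar u)=\int(y_u-\bar y)\,d\mu+\frac12\|u-\bar u\|^2+\int_Q(R_\ell-p_\mu R_f). \tag{3.3}$$

Put $z=z_v$ and $z_n=(y_{\bar u+h_nv_n}-\bar y)/h_n$. Then $g+h_nz_n\ge0$. By (2.1), $z_n\to z$ weakly in $\mathcal H$, hence uniformly. So (3.3) yields

$$\Delta_{h_n}(v_n)-\|v_n-v\|^2=\frac2{h_n}\int z_n\,d\mu+\Omega(v,\mu)+o(1). \tag{3.4}$$

Since $z_n\ge0$ on $Z$, we get $z\ge0$ on $Z$ and $\int z\,d\mu=0$. Thus $v\in\mathcal C$.

Split $Z$ into the three Borel sets on which the cone $\mathcal V(q)$ is constant. Let $E$ be a compact subset of one of them and let $V$ belong to the corresponding cone. For $q\in E$ and $n$ large, $q+h_nV\in Q$, and so
$$\frac2{h_n}z_n(q)\ge-2\,\frac{z_n(q+h_nV)-z_n(q)}{h_n}-\frac{2\,g(q+h_nV)}{h_n^2}.$$
On $E$ we have $g=\nabla g\cdot V=0$. Hence the last quotient is bounded and tends to $D^2g(V,V)$ $\mu$-a.e. Lemma 2.3, applied to the restriction of $\mu$ to $E$, gives
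$$\liminf_n\frac2{h_n}\int_Ez_n\,d\mu\ge\int_E\big(-2\nabla z\cdot V-D^2g(V,V)\big)\,d\mu .$$
Add these inequalities over finitely many disjoint sets $E$, and use $z_n\geq0$ on the rest of $Z$. The function $\kappa_z$ is an increasing limit of maxima over finite sets of vectors containing $0$. By inner regularity and monotone convergence,
$$\liminf_n\frac2{h_n}\int z_n\,d\mu\ge\int\kappa_z\,d\mu.$$
Insert this in (3.4) and take the supremum over $\mu$. $\square$

*Proof of Theorem 3.3* (a). Suppose the claim false. Then there are admissible $u_n$ with $y_{u_n}\to\bar y$ uniformly and $J(u_n)<J(\bar u)+h_n^2/n$, where $h_n=\|u_n-\bar u\|>0$. The first term on the right of (3.3) is nonnegative and the last one tends to zero, so $h_n\to0$.

Along a subsequence, $v_n=(u_n-\bar u)/h_n\rightharpoonup v$. Proposition 3.6 gives $v\in\mathcal C$ and
$$\mathcal J(v)+1-\|v\|^2\le0.$$
For $v\ne0$ this contradicts the hypothesis. For $v=0$ it contradicts $\mathcal J(0)\ge0$. $\square$

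### 3.3. Correction by travelling waves.

**Definition 3.7.** A function $z\in\mathcal H$ is *correctable* on a compact set $N\subset Q$ if, for every $\varepsilon>0$, there are nonnegative functions $\alpha_h\in H^1(\mathbb T)$ and a bounded upper semicontinuous $\kappa^*\ge0$ on $Q$ with the following properties.

- $\kappa^*$ vanishes outside $N$, and $\kappa^*\le\kappa_z$ $\mu$-a.e. for every $\mu\in\Lambda$.
- $\|\alpha_h'\|\le\varepsilon$ and $\|\alpha_h\|_1\le\varepsilon h$ for small $h>0$.
- For each continuous $\kappa>\kappa^*$ and all small $h>0$,
$$g+hz+h\alpha_h(\xi_+)+h\alpha_h(\xi_-)+\tfrac12h^2\kappa\ge0\quad\text{on }N. \tag{3.5}$$

**Lemma 3.8.** *Let $N,\Gamma\subset Q$ be nonempty compact sets, $z\in\mathcal H$ and $C_0>0$. Suppose that*
$$z\ge0\ \text{ on }\Gamma,\qquad\operatorname{dist}(\cdot,\Gamma)\le C_0\sqrt g\ \text{ on }N.$$
*If $\Gamma\subset Z$, or if the restriction of $\xi_+$ to $\Gamma$ has a Lipschitz inverse, then $z$ is correctable on $N$.*

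*Proof. Step 1: large slopes.* Take $k$ as in Lemma 2.2. Apply Lemma 2.4 to $(k-M_0)_+$, with $\lambda=16C_0^2h$, and call the result $\alpha_h^1$. Fix $M_0$ so large that $\|(\alpha_h^1)'\|\le\varepsilon/2$ and $\|\alpha^1_h\|_1\le\varepsilon h/2$ for all $h$.

Let $q\in N$ and $\rho=\sqrt{g(q)}$. Compare $z(q)$ with the value of $z$ at a nearest point of $\Gamma$, and use Lemma 2.4 with $r=2C_0\rho$. This gives
$$-z(q)\le8C_0M_0\rho+\frac{\rho^2}{2h}+\sum_\pm\alpha_h^1(\xi_\pm(q)).$$
With $M=16C_0M_0$, it follows that

$$g+hz+h\sum_\pm\alpha^1_h(\xi_\pm)\ \ge\ \tfrac12\rho(\rho-Mh)\ \ge\ -M^2h^2\quad\text{on }N. \tag{3.6}$$

*Step 2: exceptional characteristics.* Let
$$E_1=\xi_+(\Gamma\cap Z),\qquad E_2=\{\xi:z(T,\xi-T)=0\}.$$
By Lemma 2.2 and Lusin's theorem, there is a nonempty compact $G\subset\mathbb T$ such that:

- $M^2|\mathbb T\setminus G|\le\varepsilon/2$;
- Lemma 2.2 (ii) holds on $Q_G$ for $z$, $g_t$ and $g_x$;
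- the indicator functions of $E_1$ and $E_2$ are continuous on $G$;
- $G$ contains no isolated point of $E_2$.

Set $\alpha_h^2=M^2\min\{h,\operatorname{dist}(\cdot,G)\}$. Then $\|\alpha_h^2\|_1\le\varepsilon h/2$ and
$$\|(\alpha_h^2)'\|^2\le M^4\,\big|\{0<\operatorname{dist}(\cdot,G)<h\}\big|\to0 .$$
So $\alpha_h=\alpha_h^1+\alpha_h^2$ has the required bounds. By (3.6), inequality (3.5) holds for every $\kappa\geq0$ outside the set
$$N_h=\{q\in N:\ g(q)\le M^2h^2,\ \operatorname{dist}(\xi_\pm(q),G)\le h\text{ for both signs}\}.$$

Let $d_h=2h^{-2}(-g-hz)_+$ on $N_h$ and $d_h=0$ elsewhere. Define
$$\kappa^*(q_*)=\limsup_{h\to0^+,\ q\to q_*}d_h(q).$$
This function is upper semicontinuous and vanishes outside $N\cap Z\cap Q_G$. If $\kappa>\kappa^*$ is continuous, compactness gives $d_h\le\kappa$ for small $h$, which implies (3.5) on $N_h$. It remains to show that $\kappa^*$ is finite, hence bounded, and that $\kappa^*\le\kappa_z$ wherever $\kappa^*>0$.

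*Step 3: blow-up.* Take sequences $h\to0^+$ and $q_h=(t_h,x_h)\in N_h$ with $q_h\to q_*$ and $d_h(q_h)\to\kappa^*(q_*)>0$. Then $q_*\in\Gamma\cap Z\cap Q_G$. Since $z(q_h)<0$, we have $z(q_*)=0$. Choose $\hat q_h\in Q_G$ with $|\hat q_h-q_h|\le h$.

We claim that there are $q_h'\in\Gamma\cap Z$ with $|q_h-q'_h|=O(h)$. A point $\tilde q_h\in\Gamma$ nearest to $q_h$ lies within $C_0Mh$ of it, which settles the case $\Gamma\subset Z$. In the other case, $\xi_+(q_*)\in E_1\cap G$ implies $\xi_+(\hat q_h)\in E_1$ for small $h$. Choose $q_h'\in\Gamma\cap Z$ with $\xi_+(q'_h)=\xi_+(\hat q_h)$. Then $|q_h'-\tilde q_h|=O(h)$, because $\xi_+$ has a Lipschitz inverse on $\Gamma$. This proves the claim.

Along a subsequence, $V_h=(q_h-q_h')/h\to V$. Expanding $z$ and $\nabla g$ about $\hat q_h$, we obtain
$$z(q_h)\ge z(q_h)-z(q_h')=h\nabla z(q_*)\cdot V+o(h),$$
$$g(q_h)=h\nabla g(q_h')\cdot V_h+\tfrac12h^2D^2g(q_*)(V,V)+o(h^2).$$
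Here $\nabla g(q'_h)\cdot V_h\ge0$, since $q'_h$ minimizes $g$ on $Q$. Hence

$$\kappa^*(q_*)\le-2\nabla z(q_*)\cdot V-D^2g(q_*)(V,V)<\infty. \tag{3.7}$$

Moreover $g(q_h)\le M^2h^2$ forces $\nabla g(q_*)\cdot V=0$, that is, $g_t(q_*)V_0=0$. If $V\in\mathcal V(q_*)$, we are done.

Otherwise $q_*$ lies on $\{t=T\}$, $g_t(q_*)=0$ and $V_0>0$. As $\xi_+(q_*)$ is a nonisolated point of $E_2$, we have $z_x(q_*)=0$. If $z_t(q_*)\ge0$, replacing $V$ by $-V\in\mathcal V(q_*)$ does not decrease the bound in (3.7), and again we are done.

Suppose finally that $z_t(q_*)<0$. Let $e_h$ be the point of $\{t=T\}$ with $\xi_+(e_h)=\xi_+(\hat q_h)$. For small $h$ this coordinate lies in $E_2$, so $z(e_h)=0$. Expanding about $\hat q_h$ once more,
$$z(q_h)=-z_t(q_*)(T-t_h)+o(T-t_h+h)\ge-o(h).$$
Then $d_h(q_h)\to0$, a contradiction. $\square$

The next lemma reduces the three kinds of contact to Lemma 3.8. For (N2), the curve comes from a monotonicity argument familiar in optimal transport [16], and the truncation is in the spirit of Mignot [17].

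**Lemma 3.9.** *Let $v\in\mathcal C$, $z=z_v$, and let $q_0\in Z$ satisfy (N1), (N2) or (N3). There is a compact neighborhood $N\subset\{t>0\}$ of $q_0$ in $Q$ such that $z$ is a limit in $\mathcal H$ of functions $\tilde z$ with these properties:*

- *$\tilde z$ is correctable on $N$;*
- *$\tilde z=z$ on $Z\cap N$;*
- *$\kappa_{\tilde z}\le\kappa_z$ $\mu$-a.e. on $N$, for all $\mu\in\Lambda$.*

*Moreover, either $\tilde z=z$, or $b\ne0$ on $N$.*

*Proof. Case (N1).* Apply Lemma 3.8 with $\Gamma=Z$.

*Case (N3).* Here $z=0$ on $Z\cap B$. If $N$ is small, then for small $s>0$ the translate $\tilde z=z(\cdot+sV)$ vanishes in a neighborhood of $Z\cap N$. Thus $\kappa_{\tilde z}=0$ on $Z\cap N$, and $\tilde z$ is correctable with $\alpha_h=0$ and $\kappa^*=0$. Also $\tilde z\to z$ in $\mathcal H$ as $s\to0$.

*Case (N2).* Let $N$ be the intersection of $Q$ with a small closed square centered at $q_0$. We first find a compact arc $\Gamma_0\subset Q$, for which $\xi_+$ and $\xi_-$ are bi-Lipschitz parameters, such that

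$$\operatorname{dist}(\cdot,\Gamma_0)\le C\sqrt g\quad\text{on }N. \tag{3.8}$$

Suppose that $\Box g\ge c>0$ near $q_0$. For $q,q'\in N$ we have

$$(t-t')^2-(x-x')^2\le\frac4c\big(g(q)+g(q')\big). \tag{3.9}$$

Indeed, if the left side is positive, consider the characteristic rectangle with opposite vertices $q,q'$ and other vertices $q_1,q_2$. It lies in $Q$, and its area is half the left side. The quantity $g(q)+g(q')-g(q_1)-g(q_2)$ is half the integral of $\Box g$ over it. Since $g\geq0$, (3.9) follows.

As $g$ is nonnegative and $C^{1,1}$, we also have $g(t',x'+s)\le2g(q')+C_1s^2$. Apply (3.9) with $x'$ replaced by $x'+\eta(x-x')$, where $0<\eta<1$:
$$(t-t')^2\le\Big((1-\eta)^2+\frac{4C_1}c\eta^2\Big)(x-x')^2+\frac8c\big(g(q)+g(q')\big).$$
For small $\eta$, the coefficient of $(x-x')^2$ equals $\vartheta^2$ for some $\vartheta\in(0,1)$. Hence
$$|t-t'|\le\vartheta|x-x'|+C\sqrt{g(q)}+C\sqrt{g(q')}.$$
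The function
$$\tau(x)=\min\Big\{T,\ \inf_{q'\in N}\big(t'+C\sqrt{g(q')}+\vartheta|x-x'|\big)\Big\}$$
is therefore $\vartheta$-Lipschitz and satisfies $|t-\tau(x)|\le C\sqrt{g(q)}$ on $N$. Let $\Gamma_0$ be its graph over the projection of $N$.

If $\Box g(q_0)<0$ and $t_0<T$, exchange the roles of $t$ and $x$. If $t_0=T$ and $g_t(q_0)\ne0$, then $g\ge c(T-t)$ on $N$, and we take $\Gamma_0=N\cap\{t=T\}$. This proves (3.8) in all cases. In particular $Z\cap N\subset\Gamma_0$.

By Lemma 2.2 (i), there is $a\in H^1(\mathbb T)$ with $z=a(\xi_+)$ on $\Gamma_0$. For $\delta>0$, put
$$\omega_\delta=\min\{(-a)_+,\delta\},\qquad\tilde z=z+\omega_\delta(\xi_+),\qquad\Gamma=\Gamma_0\cap\{z\ge-\delta\}.$$
As $\delta\to0$, $\omega_\delta\to0$ in $H^1$, so $\tilde z\to z$ in $\mathcal H$. On $\xi_+(Z\cap N)$ we have $\omega_\delta=0$, hence $\omega_\delta'=0$ a.e. Thus $\tilde z=z$ on $Z\cap N$ and, by Theorem 3.1, $\kappa_{\tilde z}=\kappa_z$ $\mu$-a.e. there.

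Finally, $\tilde z\ge0$ on $\Gamma$, and $\Gamma$ is a neighborhood of $Z\cap\Gamma_0$ in $\Gamma_0$. So (3.8) holds for $\Gamma$ with a larger constant, and Lemma 3.8 applies to $\tilde z$. $\square$

### 3.4. The necessary condition.

**Proposition 3.10.** *Suppose that the contact is nondegenerate, and let $v\in\mathcal C$. There are $v_h\to v$ in $L^2(Q)$, as $h\to0^+$, such that $\bar u+hv_h$ is admissible and $\limsup_{h\to0^+}\Delta_h(v_h)\le\mathcal J(v)$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and put $z=z_v$ and $\sigma=S(f_{yy}z^2)$. Below, constants and $O$-terms are independent of $\varepsilon$, once $h$ is small enough.

Cover $Z$ by the relative interiors of finitely many sets $N_i$ from Lemma 3.9, with approximations $\tilde z_i$. Take smooth $\chi_i\ge0$, supported in $N_i$, with $\sum_i\chi_i=1$ near $Z$. Set
$$\tilde v=v+\sum_ib^{-1}(\Box+f_y)\big(\chi_i(\tilde z_i-z)\big),$$
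omitting the terms with $\tilde z_i=z$. Then $z_{\tilde v}=\sum_i\chi_i\tilde z_i$ near $Z$. In particular $z_{\tilde v}=z$ on $Z$, so $J'(\bar u)\tilde v=0$. We choose the $\tilde z_i$ so that $\|\tilde v-v\|\le\varepsilon$.

Let $\alpha_h$ be the sum, and $\kappa^*$ the maximum, of the functions that Definition 3.7 provides for the $\tilde z_i$. We may arrange that $\|\alpha_h'\|\le\varepsilon$ and $\|\alpha_h\|_1\le\varepsilon h$. We have $\kappa^*\le\kappa_z$ $\mu$-a.e. for all $\mu\in\Lambda$.

Take continuous functions $\kappa_n>\kappa^*$ decreasing to $\kappa^*$. The maps $\mu\mapsto\Omega(v,\mu)+\int\kappa_n\,d\mu$ are continuous on the compact set $\Lambda$ and decrease in $n$. Their maxima therefore converge to the maximum of their limit. So some $\kappa=\kappa_n$ satisfies

$$\max_{\mu\in\Lambda}\Big(\Omega(v,\mu)+\int\kappa\,d\mu\Big)\le\mathcal J(v)+\varepsilon. \tag{3.10}$$

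Choose $c>0$ with $\theta_\pm\ge c$ near $Z$. Let $r_h$ be the control that Lemma 2.5 associates with $\alpha_h/c$. Multiply the inequalities (3.5) by $\chi_i$ and add them. For small $h$, on a fixed neighborhood of $Z$, we get

$$g+hz_{\tilde v}+hz_{r_h}\ge-\tfrac12h^2\kappa-C\varepsilon h^2. \tag{3.11}$$

Also $\|r_h\|\le C\varepsilon$. Since any $\mu\in\Lambda$ has bounded marginals,

$$J'(\bar u)r_h=\int z_{r_h}\,d\mu\le C\|\alpha_h\|_1\le C\varepsilon h. \tag{3.12}$$

For a fixed $w\in L^2(Q)$, let $v_h=\tilde v+r_h+hw$. Then $\|v_h-v\|\le C\varepsilon$ for small $h$, and (2.1) gives
$$y_{\bar u+hv_h}=\bar y+hz_{v_h}-\tfrac12h^2\sigma+O(\varepsilon h^2)$$
uniformly on $Q$. By (3.11), near $Z$,
$$y_{\bar u+hv_h}-\psi\ge h^2\big(z_w-\tfrac12(\kappa+\sigma)-C_2\varepsilon\big),$$
where $C_2$ does not depend on $w$. By (2.3) we can choose $w$ so that
$$z_w\ge\tfrac12(\kappa+\sigma)+(C_2+1)\varepsilon\ \text{ on }Z,\qquad J'(\bar u)w\le\frac12\max_{\mu\in\Lambda}\int(\kappa+\sigma)\,d\mu+C\varepsilon .$$
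For small $h$, the state constraint then holds on a fixed open neighborhood of $Z$. It holds outside as well, since $g$ has a positive lower bound there.

Expanding the cost and using (3.12), we find
$$\Delta_h(v_h)\le2J'(\bar u)w+\int_Q\big(v^2+\ell_{yy}z^2-\ell_y\sigma\big)+C\varepsilon .$$
By (2.2), $\int\sigma\,d\mu-\int_Q\ell_y\sigma=-\int_Qp_\mu f_{yy}z^2$. Hence (3.10) gives $\Delta_h(v_h)\le\mathcal J(v)+C\varepsilon$ for all small $h$. Letting $\varepsilon$ tend to zero slowly enough with $h$ completes the proof. $\square$

*Proof of Theorem 3.3* (b). The set $\Lambda$ is nonempty by (CQ1). For $v_h$ as in Proposition 3.10, inequality (3.1) reads $\Delta_h(v_h)\ge\gamma\|v_h\|^2$. Let $h\to0^+$.

The final equivalence in the theorem follows from (a), (b) and the continuity of $u\mapsto y_u$ from $L^2(Q)$ to $C(Q)$. $\square$

### 3.5. Sensitivity.

**Corollary 3.11.** *Assume (H), (CQ), $\Lambda\neq\emptyset$, nondegenerate contact, and $\mathcal J>0$ on $\mathcal C\setminus\{0\}$. Given $e\in L^2(Q)$, let $u_h$ minimize $J(u)-h\int_Qeu$ among the admissible controls in a small fixed closed $L^2$ ball about $\bar u$.*

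*Then every sequence $h\to0^+$ has a subsequence along which $(u_h-\bar u)/h$ converges in $L^2$ to a minimizer of $\mathcal J(v)-2\int_Qev$ on $\mathcal C$.*

*Proof.* Put $v_h=(u_h-\bar u)/h$. We have $\gamma\|v_h\|^2\le\Delta_h(v_h)\le2\int_Q ev_h$, so $v_h\rightharpoonup v$ along a subsequence. By Propositions 3.6 and 3.10 and the minimality of $u_h$, we have $v\in\mathcal C$ and
$$\mathcal J(v)-2\int_Qev+\limsup\|v_h-v\|^2\le\mathcal J(v')-2\int_Qev',\qquad\forall\,v'\in\mathcal C.$$
So $v$ is a minimizer. The choice $v'=0$ shows that $\mathcal J(v)$ is finite, and the choice $v'=v$ gives strong convergence. $\square$

## 4. Applications

**Example 4.1** (*The Sine-Gordon equation*). Consider
$$y_{tt}-y_{xx}+\sin y=u,\qquad y\ge\psi,$$
with a constant $\psi\in(-\pi,0)$, $T\le1$, a cost with $\ell_y\le0$, and data satisfying (H). Since $b=1$, (CQ) holds and there is at most one multiplier. We show that every extremal has nondegenerate contact.

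After lifting to the real line, the kernel of $S$ is given on the light cone by a Neumann series $\sum_nK_n$ with $K_0=\frac12$. A characteristic rectangle in $[0,1]\times\mathbb R$ has area at most $\frac12$, and $|f_y|\le1$. Hence $|K_n|\le\frac12\,4^{-n}$, and the kernel is nonnegative.

By (2.2), $\bar u=-p_\mu\ge0$. Thus $\Box g=\bar u-\sin\psi>0$ on $Z$, and (N2) holds at every contact point. So, with no hypothesis on its contact set, an extremal is a strong local minimizer with quadratic growth if and only if
$$\int_Q\big(v^2+(\ell_{yy}-\bar u\sin\bar y)z^2\big)+\int_{\{t<T\}}\frac{z_t^2-z_x^2}{\bar u-\sin\psi}\,d\mu+\int_{\{t=T,\ \bar y_t=0\}}\frac{(z_t)_+^2}{\bar u-\sin\psi}\,d\mu>0$$
for all $v\in\mathcal C\setminus\{0\}$, where $z=z_v$.

**Example 4.2** (*The curvature term decides optimality*). Let $T=2$, $L=1$, $b=1$ and $f=0$, and put
$$\Omega_0(z)=\int_Q\big((\Box z)^2-10z^2\big).$$
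Vanishing initial data give $\|z(t)\|\le\int_0^t(t-s)\|\Box z(s)\|\,ds$. Applying this estimate on $[0,1]$ and on $[1,2]$, we find

$$12\|z\|^2\le\|\Box z\|^2\quad\text{if }z=z_t=0\text{ at }t=0\text{ and at }t=1. \tag{4.1}$$

On the other hand, let $\phi(t)=t^2(t-1)$ on $[0,1]$ and $\phi(t)=(t-1)+\frac12(t-1)^2$ on $[1,2]$. Then $\Omega_0(\phi)<5-\frac{19}3<0$.

For $\beta>0$, take
$$\bar y=\tfrac16(1-t)_+^3,\qquad\ell=-5(y-\bar y)^2,\qquad\psi=-\tfrac\beta2(t-1)^2,$$
with the initial data of $\bar y$. Then $\bar u=(1-t)_+$ is extremal, $Z=\{t=1\}$, $\mu=dx$ on $Z$, and (N2) holds. Note that $\bar u$ is Lipschitz but not $C^1$. The critical cone is given by $z_v(1,\cdot)=0$, and
$$\mathcal J(v)=\Omega_0(z_v)+\frac1\beta\int_{\mathbb T}\big(\partial_tz_v(1,x)\big)^2dx .$$

For large $\beta$, $\mathcal J(\phi'')<0$. For small $\beta$, $\mathcal J\geq0$ on $\mathcal C$. Otherwise, as $\beta\to0$, negative directions of unit norm would have a weak limit $v$ with $z_v=\partial_tz_v=0$ at $t=1$ and $10\|z_v\|^2\ge1\geq\|v\|^2$, contradicting (4.1).

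By monotonicity in $\beta$, (4.1) and Theorem 3.3, there is a threshold $\beta_*\in(0,\infty)$. For $\beta<\beta_*$, $\bar u$ is a strong local minimizer with quadratic growth. For $\beta>\beta_*$, it is not even an $L^2$ local minimizer.

The tests without curvature term decide neither case. For every $\beta$, the Hessian $\Omega_0$ takes negative values on the critical cone. Critical variations that keep a sign near $Z$, as in [9, Theorem 5.1], satisfy $z_t(1,\cdot)=0$, so $\Omega_0$ is coercive on them for every $\beta$.

## 5. The case of degenerate contact

**Theorem 5.1.** *There is a problem with $C^\infty$ data satisfying (H) and (CQ), and a strong local minimizer with quadratic growth, such that $\mathcal J(v)<0$ for some $v\in\mathcal C$.*

*Proof.* Keep $T,L,b,f$ as in Example 4.2, with zero initial data. After a small change in $H^2(0,2)$ near $t=1$, we may suppose that $\phi(t)=t-1$ near $t=1$, and still $\Omega_0(\phi)<0$.

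Let $O\subset\mathbb T$ be open and dense, with small measure. The free wave
$$W(t,x)=\frac12\int_{x-(t-1)}^{x+(t-1)}1_O$$
has norm at most $C|O|^{1/2}$ in $\mathcal H$. It equals $t-1$ on the open set
$$D=\{(t,x):[x-|t-1|,\ x+|t-1|]\subset O\}.$$
The closure $\overline D$ contains $\{t=1\}$ and lies in $\{|t-1|\le|O|\}$. Let $\chi(t)$ be a cutoff equal to $1$ near $t=1$ and to $0$ near $t=0$. For small $|O|$, the function $z^0=\phi-\chi W$ vanishes on $\overline D$ and satisfies $\Omega_0(z^0)<0$.

Take a smooth $m\geq0$ that is positive exactly on $D$, and define
$$\omega(h)=\sup\Big\{\|z_v(1,\cdot)\|_\infty:\ \|v\|\le1,\ z_v\ge0\text{ on }D,\ \int_Qmz_v\le\sqrt h\Big\}.$$
By the compactness in Lemma 2.2, $\omega(h)\to0$ as $h\to0^+$. Put $\delta(h)=(\omega(h)+h)^{1/2}$. Choose a smooth $g\ge0$, with zero set $\overline D$, such that
$$g\le h^2\quad\text{on }\{|t-1|\le\delta(h)\},\qquad\forall\,h\in(0,1].$$
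To obtain it, multiply any smooth nonnegative function with this zero set by a sufficiently small and flat function of $t$ that is positive for $t\ne1$.

Let $\psi=-g$ and $\ell=my-5y^2$. Then $\bar u=0$ is extremal, with unique multiplier $m\,dt\,dx$. The direction $\Box z^0$ is critical, and $\kappa_{z^0}=0$ on $D$. Hence $\mathcal J(\Box z^0)=\Omega_0(z^0)<0$.

Suppose that strong quadratic growth fails. As in the proof of Theorem 3.3 (a), there are $h_n\to0^+$ and $z_n=z_{v_n}\rightharpoonup z$, with $\|v_n\|=1$, such that
$$g+h_nz_n\ge0,\qquad\frac2{h_n}\int_Qmz_n+1-10\|z_n\|^2\le o(1).$$
Thus $10\|z\|^2\ge1$ and $\int_Qmz_n=O(h_n)$. For large $n$ it follows that $|z_n(1,\cdot)|\le\omega(h_n)$.

With $\delta_n=\delta(h_n)$, the constraint gives $z_n(1\pm\delta_n,\cdot)\ge-h_n$. Therefore
$$\frac{z_n(1\pm\delta_n,\cdot)-z_n(1,\cdot)}{\delta_n}\ge-\delta_n.$$
Lemma 2.3, applied to $dx$ on Borel subsets of $\{t=1\}$, yields $\pm z_t(1,\cdot)\ge0$. So $z=z_t=0$ at $t=1$, and (4.1) gives $12\|z\|^2\le1$, a contradiction. $\square$

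## Appendix

*Proof of Lemma 2.2.* Put $W_\pm(\xi)(t)=D_\pm z(t,\xi\mp t)$. The derivative of this function in $t$ is $\Box z(t,\xi\mp t)$, so $W_\pm\in L^2(\mathbb T,H^1(0,T))$. In particular $z$ has Cauchy data in $H^1\times L^2$ at $t=0$ and $t=T$. The extension of subsection 2.1 is therefore well defined and bounded, and for it $W_\pm\in L^2(\mathbb T,H^1(\mathbb R))$.

For smooth $z$,

$$z\big(q+s(1,\pm1)\big)-z(q)=\int_0^sW_\pm\big(\xi_\pm(q)\pm2r\big)(t+r)\,dr. \tag{A.1}$$

Any two points are joined by one segment of each kind. This gives (i), with $k=\|W_+\|_{H^1(\mathbb R)}+\|W_-\|_{H^1(\mathbb R)}$, and hence a Hölder bound of exponent $1/2$. By mollification, (A.1) and (i) hold for all $z\in\mathcal H$.

By the theorems of Lusin, Lebesgue and Egorov, there are compact sets $G$ of almost full measure on which $W_\pm$ are continuous and
$$\frac1r\int_{-r}^r\|W_\pm(\xi+s)-W_\pm(\xi)\|_{H^1(\mathbb R)}\,ds\to0\quad\text{uniformly as }r\to0.$$
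The functions $W_\pm(\xi)$, for $\xi\in G$, are equicontinuous. The first of the two segments does not change the coordinate that varies along the second. So two applications of (A.1) give (ii), with $D_\pm z(q)=W_\pm(\xi_\pm(q))(t)$. $\square$

*Proof of Lemma 2.3.* Work in the space $\{z\in H^1(\mathbb R\times\mathbb T):\Box z\in L^2\}$. The functional $\Phi(z)=\int\nabla z\cdot V\,d\mu$ is bounded on it, since $|D_\pm z|\le k(\xi_\pm)$ $\mu$-a.e.

Let $A_hz=h^{-1}\int_0^hz(\cdot+sV)\,ds$. Then $\Phi(A_hz)$ is the integral of the difference quotient. This is clear for smooth $z$ and follows by density in general. Translations form a strongly continuous unitary group, so $A_h^*$ tends strongly to the identity. Hence $A_{h_n}z_n\rightharpoonup z$, and the claim follows. $\square$

*Proof of Lemma 2.4.* For bounded $k$, set
$$\alpha(\xi)=\int_{\mathbb R}\Big(k(s)-\frac{|s-\xi|}\lambda\Big)_+ds.$$
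Restricting the integral to $|s-\xi|\le r$ gives the third inequality. Fubini's theorem gives $\|\alpha\|_1=\lambda\|k\|^2$.

Moreover $|\alpha'(\xi)|\le\lambda^{-1}|\{s:|s-\xi|\le\lambda k(s)\}|$. Let $\varphi\geq0$ be periodic, with Hardy–Littlewood maximal function $\mathcal M\varphi$. Then
$$\int_{\mathbb T}|\alpha'|\varphi\le\int_{\mathbb T}\frac1\lambda\int_{s-\lambda k(s)}^{s+\lambda k(s)}\varphi\ ds\le2\int_{\mathbb T}k\,\mathcal M\varphi\le C\|k\|\,\|\varphi\|.$$
This is the second inequality.

For general $k$, apply the construction to $\min\{k,n\}$. The resulting functions increase with $n$ and are bounded in $H^1$. Their limit has the required properties. $\square$

*Proof of Lemma 2.5.* We have $D_\mp\theta_\pm=b^2$ and $D_\mp\xi_\pm=0$. Hence
$$\Box\big(\theta_\pm\alpha(\xi_\pm)\big)=\pm2b^2\alpha'(\xi_\pm)+(D_\pm b^2)\,\alpha(\xi_\pm).$$
So $\zeta=z_r-\sum_\pm\theta_\pm\alpha(\xi_\pm)$ solves
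$$\Box\zeta+f_y\zeta=-\sum_\pm\big(D_\pm b^2+f_y\theta_\pm\big)\alpha(\xi_\pm),\qquad\zeta(0)=0,\quad\zeta_t(0)=-2b^2(0,\cdot)\,\alpha.$$
The source and the initial velocity have $L^1$ norms at most $C\|\alpha\|_1$. D'Alembert's formula and Gronwall's lemma give $\|\zeta\|_\infty\le C\|\alpha\|_1$. The bound on $r$ is immediate. $\square$

## References

[1] C. Bardos, G. Lebeau, J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*, SIAM J. Control Optim. **30** (1992), 1024–1065.

[2] M.S. Aronna, J.F. Bonnans, A. Kröner, *State-constrained control-affine parabolic problems II: second order sufficient optimality conditions*, arXiv:1909.05056.

[3] J.F. Bonnans, A. Hermant, *Second-order analysis for optimal control problems with pure state constraints and mixed control-state constraints*, Ann. Inst. H. Poincaré Anal. Non Linéaire **26** (2009), 561–598.

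[4] J.F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] E. Casas, K. Chrysafinos, M. Mateos, *Optimal control of a class of reaction-diffusion systems with pointwise state constraints*, arXiv:2610.08114.

[6] E. Casas, J.C. de los Reyes, F. Tröltzsch, *Sufficient second-order optimality conditions for semilinear control problems with pointwise state constraints*, SIAM J. Optim. **19** (2008), 616–643.

[7] C. Christof, G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim. **28** (2018), 2097–2130.

[8] R. El Mezegueldy, Z. Dardour, *First and second-order optimality conditions for a bilinear controlled wave equation on an infinite horizon*, arXiv:2603.11271.

[9] H. Frankowska, E.M. Marchini, M. Mazzola, *Second order necessary conditions in optimal control of evolution systems*, J. Evol. Equ. **23** (2023).

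[10] H. Frankowska, E.M. Marchini, M. Mazzola, *Second-order sufficient conditions in optimal control of evolution systems*, J. Evol. Equ. **24** (2024).

[11] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math. **9** (1973), 91–103.

[12] M. Gugat, A. Keimer, G. Leugering, *Optimal distributed control of the wave equation subject to state constraints*, ZAMM **89** (2009), 420–444.

[13] H. Kawasaki, *An envelope-like effect of infinitely many inequality constraints on second-order necessary conditions for minimization problems*, Math. Programming **41** (1988), 73–96.

[14] K. Kunisch, H. Meinlschmidt, *Optimal control of an energy-critical semilinear wave equation in 3D with spatially integrated control constraints*, J. Math. Pures Appl. **138** (2020), 46–87.

[15] I. Lasiecka, J.-L. Lions, R. Triggiani, *Non homogeneous boundary value problems for second order hyperbolic operators*, J. Math. Pures Appl. **65** (1986), 149–192.

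[16] R.J. McCann, B. Pass, M. Warren, *Rectifiability of optimal transportation plans*, Canad. J. Math. **64** (2012), 924–934.

[17] F. Mignot, *Contrôle dans les inéquations variationelles elliptiques*, J. Funct. Anal. **22** (1976), 130–185.

[18] B.S. Mordukhovich, J.-P. Raymond, *Neumann boundary control of hyperbolic equations with pointwise state constraints*, SIAM J. Control Optim. **43** (2005), 1354–1372.
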